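\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aco}{\mathop{\mathrm{aco}}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How much must be known about the noise\\ to build a noise collector?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the imaging of $M$ sources from data $b=\Ac\rho+e$, with $N$ measurements and $K$ pixels, when the law of the noise $e$ is arbitrary and is known only through $\Sigma$ independent recordings. We compare with an ideal method that is told a symmetric convex set containing the noise and is judged by its worst case on that set. For incoherent $\Ac$ and $\Sigma\gtrsim N$, we construct by convex programming an $\ell_1$ method whose pixelwise noise error exceeds the ideal one by a factor of order at most $1+\min\{\sqrt N,\sqrt{NK/\Sigma}\}$, at any fixed confidence. When the coherence is nearly minimal, $M\lesssim\sqrt N/\ln K$ and $\Sigma\lesssim NK$, no procedure improves this factor by more than a logarithm. For Euclidean error bounds that are uniform over approximately sparse scenes we find a square-root barrier. If the ideal method can handle $M^2$ sources, then $O(NK)$ recordings suffice to handle $M$ sources with a loss $O(\sqrt M)$. If it can handle only $M^{2-\delta}$, no polynomial number of recordings guarantees a loss polynomial in $M$. If it can handle only $O(M)$, then $e^{cM}$ recordings are needed to avoid losing a power of $N$. The last two bounds hold for every sufficiently incoherent matrix when $M$ is large but at most a small power of $N$, and they do not restrict the computing time.
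\end{abstract}

\section{Introduction}

Many imaging problems lead to a linear system
\begin{equation}\label{eq:model}
b=\Ac\rho+e,
\end{equation}
in which the matrix $\Ac\in\mC^{N\times K}$ is known, the image $\rho\in\mC^K$ has about $M$ significant entries, and $e\in\mC^N$ is noise. Usually $K$ is much larger than $N$. In array imaging the noise includes clutter and interference. Its entries may then be strongly dependent and far from Gaussian, and its law is seldom known. What can be done is to record it.

Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT1} observed that the effect of noise on $\ell_1$ minimization can grow like $\sqrt N$. They proposed to append to $\Ac$ a matrix $\Cc$, the \emph{noise collector}, whose columns absorb $e$. With exponentially many columns they replaced $\sqrt N$ by $18M^2$. In \cite{MNPT2} they showed that polynomially many random columns and a suitable weight suffice when $\Ac$ is incoherent and the direction of the noise is uniformly distributed. For other noises, \cite{MNPT1} suggests the use of a library of noise vectors. It closes by asking whether collectors can be adapted to the noise, and how much knowledge of the noise this requires. These are the questions we study.

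Two situations are well understood. If the noise is Gaussian, only its covariance has to be learned. By the rule of Reed, Mallett and Brennan \cite{RMB}, about $2N$ recordings then bring a filter within a factor two of the best signal to noise ratio. See \cite{Holler} for related results on the best linear estimator in mean square. If instead the noise lies in a \emph{known} symmetric convex set, Juditsky and Nemirovski \cite{JN} showed how to adapt $\ell_1$ minimization to that set. However, a convex set in high dimension cannot be replaced by the convex hull of a moderate number of samples. Already for white noise, a new sample lies outside the symmetric hull of $\Sigma$ earlier ones by a factor of order $\sqrt{N/\ln\Sigma}$.

Our first two results determine the price of not knowing the set, when the error is measured pixel by pixel. Let $\Ac$ have mutual coherence at most $1/(3M)$. Theorem~\ref{th:upper} constructs a collector from $\Sigma\gtrsim N$ recordings of an arbitrary noise. At any fixed confidence, its noise error exceeds the best worst-case error on the set by a factor of order at most
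\begin{equation}\label{eq:law}
1+\min\Big\{\sqrt N,\ \sqrt{NK/\Sigma}\Big\}.
\end{equation}
Theorem~\ref{th:lower} shows that no procedure does better, up to a factor $\ln K$, for any matrix with coherence $O(\ln K/\sqrt N)$, provided $M\lesssim\sqrt N/\ln K$ and $\Sigma\lesssim NK$. Thus, for the worst noise and up to logarithms, the factor $\sqrt N$ persists until there is one recording per pixel, and it disappears when there are $N$ recordings per pixel. The Gaussian rule $\Sigma\approx2N$ becomes $\Sigma\approx NK$.

Incoherence restricts the number of sources to $O(\sqrt N)$. Compressive sensing goes further by means of Euclidean estimates of restricted isometry type \cite{CRT,FR}, and it is natural to ask whether these can be learned too. Suppose that an ideal collector satisfies such an estimate for $s$ sources. We want a learned method to satisfy one for $M$ sources, uniformly over approximately sparse scenes, with the noise term multiplied by a loss $\gamma$. Theorems~\ref{th:euclid} and~\ref{th:barrier} give the following picture.
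\begin{center}
\begin{tabular}{lll}
ideal sparsity & recordings & loss\\ \hline
$s=M^2$ & $O(NK)$ & $\gamma=O(\sqrt M)$ is attained\\
$s=M^{2-\delta}$ & at most $M^{\ln M}$ & $\gamma$ exceeds any fixed power of $M$\\
$s=16M$ & at most $e^{cM}$ & $\gamma\ge N^c$\\
$s=16M$ & $NK^{O(M)}$ & $\gamma=O(1)$ is attained
\end{tabular}
\end{center}
The first and last lines hold for every matrix. The middle lines hold for every matrix with coherence at most $N^{-1/4}$ and $N\le K\le\exp(N^{1/4})$, when $M$ is large and at most a small power of $N$. In this setting a bound like $18M^2$, polynomial in $M$ and free of $N$, cannot be obtained from a polynomial library without giving up a square root in the sparsity. A square-root barrier is familiar in the certification of restricted isometries, where it is computational and rests on a hardness assumption \cite{WBP}. The present one is statistical and unconditional.

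Several ingredients of the upper bounds are known. The optimality of linear filters on symmetric convex sets is classical \cite{MR}, and their use in an $\ell_1$ program is taken from \cite{JN}. Combining these with the scenario method of Calafiore and Campi \cite{CC} would already give the end point $\Sigma\approx NK$ of (\ref{eq:law}). For the rest of the curve we use a leave-one-out argument in the spirit of \cite{BE,FW}, and the rate is related to those for smooth losses in \cite{SST}. To our knowledge, the law (\ref{eq:law}), its optimality and the square-root barrier are new.

In Section~\ref{sec:array} we describe the imaging problem and the ideal method. Section~\ref{sec:main} contains the construction of the collector and the main results. Section~\ref{sec:examples} applies them to several kinds of noise, and Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the appendices.

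\section{Array imaging with a noise library}\label{sec:array}

An array observes an image window divided into $K$ pixels. The data are indexed by $N$ pairs of a receiver and a frequency. The column $a_k$ of $\Ac$ is the response to a point source in pixel $k$, scaled so that $\|a_k\|_2=1$. We write $\ip{z}{e}=z^*e$, we denote the standard basis vectors by $\one_k$, and we put
\[
\mu=\max_{k\ne l}|\ip{a_k}{a_l}|,\qquad
\sigma_M(\rho)=\min\{\|\rho-\rho'\|_1:\ \rho'\text{ is $M$-sparse}\}.
\]

A \emph{library} consists of recordings $c_1,\dots,c_\Sigma\in\mC^N$. We assume that these and the noise $e$ in (\ref{eq:model}) are independent, with the same unknown law $P$. No moments, symmetry or independence of the entries are assumed. A \emph{procedure} is any measurable rule, possibly randomized, that forms an image from $b$ and the library.

For $E\subset\mC^N$, let $\aco E$ be the set of finite sums $\sum\lambda_ie_i$ with $e_i\in E$, $\lambda_i\in\mC$ and $\sum|\lambda_i|\le1$. If the elements of $E$ are the columns of a collector, this is the set of vectors that it absorbs at cost at most one.

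On a grid that is too fine, individual pixels cannot be estimated. We therefore allow a general matrix $\Phi=[\phi_1\cdots\phi_J]\in\mC^{K\times J}$ of \emph{targets}, and we seek the numbers $\ip{\phi_k}{\rho}$. We also fix a sidelobe level $\theta>0$.

\begin{definition}\label{def:ideal}
The \emph{ideal accuracy} $\eps_*(E)$ is the infimum of the numbers $\eps\ge0$ for which some map $D:\mC^N\to\mC^J$ satisfies
\begin{equation}\label{eq:ideal}
\|D(\Ac\rho+e)-\Phi^*\rho\|_\infty\le\eps+\theta\|\rho\|_1
\qquad\text{for all }\rho\in\mC^K,\ e\in\aco E .
\end{equation}
The \emph{pixel case} is $\Phi=I$, $J=K$ and $\theta=1/(3M)$.
\end{definition}

The map $D$ may be nonlinear and may depend on $E$. For instance, it may be $\ell_1$ minimization with a collector of any size. In the pixel case, every method with an error bound $\eps+B\sigma_s(\rho)/s$ in $\ell_\infty$, for some $s\ge3BM$, satisfies (\ref{eq:ideal}). Note that $\eps_*$ increases with $E$.

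A \emph{filter} for the $k$th target is an element of the convex set
\[
\Zc_k=\{z\in\mC^N:\ \|\Ac^*z-\phi_k\|_\infty\le\theta\}.
\]
This set is the sum of a compact set and a subspace. Its linear images are therefore closed, and the minima over $\Zc_k$ below are attained when it is not empty.

\begin{lemma}\label{lem:dual}
For a finite set $E$ and $\eps\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some map $D$ satisfies (\ref{eq:ideal}).
\item[(ii)] $\|\Phi^*h\|_\infty\le\eps+\theta\|h\|_1$ whenever $\Ac h\in\aco E$.
\item[(iii)] For each $k$ there is $z\in\Zc_k$ with $|\ip zc|\le\eps$ for all $c\in E$.
\end{enumerate}
\end{lemma}

This is a standard duality \cite{MR,JN}, which we prove in Appendix~\ref{app:lemmas} for completeness. It shows that the sets $\Zc_k$ must be nonempty for (\ref{eq:ideal}) to be possible, even without noise. In the pixel case $a_k\in\Zc_k$ as soon as $\mu\le1/(3M)$.

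\section{$\ell_1$ minimization with a learned noise collector}\label{sec:main}

Fix a confidence parameter $0<\alpha<1/3$ and put $t=N/(\alpha\Sigma)$. We first compute the ideal accuracy of the library itself,
\begin{equation}\label{eq:level}
\hat\eps=\eps_*(\{c_1,\dots,c_\Sigma\})=\max_k\ \min_{z\in\Zc_k}\ \max_j|\ip z{c_j}| .
\end{equation}
We then choose one filter for each target,
\begin{equation}\label{eq:filter}
z_k\in\argmin_{z\in\Zc_k}\ \sum_{j=1}^\Sigma
\Big(|\ip z{c_j}|^2+\frac1t\big(|\ip z{c_j}|-\hat\eps\big)_+^2\Big),
\end{equation}
and set $Z=[z_1\cdots z_J]$. The first term in (\ref{eq:filter}) is the output power that is minimized in adaptive beamforming. The second penalizes the recordings whose output exceeds the ideal level. In the pixel case the image is
\begin{equation}\label{eq:image}
\hat\rho\in\argmin_{\rho'}\ \|\rho'\|_1+3M\,\|Z^*(b-\Ac\rho')\|_\infty .
\end{equation}
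All these problems are convex and of polynomial size. Problem (\ref{eq:image}) is $\ell_1$ minimization for the augmented system $[\Ac\,|\,\Cc]$, where the columns of $\Cc$ are all the vectors $c$ with $\|Z^*c\|_\infty\le1/(3M)$. Thus the collector has infinitely many columns, but it is described by $K$ inequalities.

The next lemma turns a bound on the filtered noise into a bound on the image. It is a form of the penalized recovery estimate of \cite{JN}, and it is also proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:recovery}
Let $p\in\{2,\infty\}$ and $m=M^{1-1/p}$. Let $\|\cdot\|_\star$ be a seminorm on $\mC^N$, possibly taking infinite values, such that $\|h\|_p\le\|\Ac h\|_\star+\|h\|_1/(3m)$ for all $h$. If $b=\Ac\rho+e$, then every minimizer $\hat\rho$ of $\|\rho'\|_1+3m\|b-\Ac\rho'\|_\star$ satisfies
\[
\max\Big\{\|\hat\rho-\rho\|_p,\ \frac{\|\hat\rho-\rho\|_1}{3m}\Big\}\le6\|e\|_\star+\frac{2\sigma_M(\rho)}m .
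\]
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{th:upper}
Suppose that the sets $\Zc_k$ are nonempty and that $\Sigma\ge3N/\alpha$. Put
\[
\gamma=\min\Big\{1+\frac6\alpha\sqrt{\frac{NJ}\Sigma},\ \sqrt{\frac{2N}\alpha}\Big\}.
\]
For every noise law, with probability at least $1-3\alpha$,
\begin{equation}\label{eq:filtered}
\|Z^*e\|_\infty\le\gamma\hat\eps .
\end{equation}
On this event $\|Z^*b-\Phi^*\rho\|_\infty\le\gamma\hat\eps+\theta\|\rho\|_1$ for every scene $\rho$. In the pixel case we also have, for every scene,
\begin{equation}\label{eq:imagebound}
\max\Big\{\|\hat\rho-\rho\|_\infty,\ \frac{\|\hat\rho-\rho\|_1}{3M}\Big\}\le6\gamma\hat\eps+\frac{2\sigma_M(\rho)}M .
\end{equation}
\end{theorem}

We have $\hat\eps\le\eps_*(E)$ for every set $E$ that contains the recordings. The learned collector therefore competes with all ideal methods at once. Moreover, $\hat\eps$ is computed from the library, so for an $M$-sparse scene (\ref{eq:imagebound}) is an error bar that can be evaluated.

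\begin{proof}
Write $c_0=e$ and $\eps=\eps_*(\{c_0,\dots,c_\Sigma\})$, and let
\[
\psi(u)=|u|^2+t^{-1}(|u|-\eps)_+^2,\qquad u\in\mC .
\]
Let $z_k^+$ minimize $\sum_{j=0}^\Sigma\psi(\ip z{c_j})$ over $\Zc_k$. The outputs $u_{kj}=\ip{z_k^+}{c_j}$ are unique, since $\psi$ is strictly convex. Put $x_{kj}=(|u_{kj}|-\eps)_+$. Comparison with the filter of Lemma~\ref{lem:dual}(iii) gives
\begin{equation}\label{eq:excess}
\sum_{j=0}^\Sigma x_{kj}^2\le t(\Sigma+1)\eps^2 .
\end{equation}Let $\ell_j=c_j^*\big(\sum_{i=0}^\Sigma c_ic_i^*\big)^{\dagger}c_j$, where $\dagger$ denotes the pseudoinverse. Then $\sum_j\ell_j\le N$, and $|\ip w{c_j}|^2\le\ell_j\sum_{i=0}^\Sigma|\ip w{c_i}|^2$ for every $w$.

Call an index $j$ \emph{exceptional} in any of the following cases:
\[
\text{(a) deleting $c_j$ lowers $\eps_*$,}\qquad
\text{(b) }\ell_j>t,\qquad
\text{(c) }\sum_kx_{kj}^2>\frac{Jt\eps^2}\alpha .
\]
Case (b) occurs for at most $N/t=\alpha\Sigma$ indices. By (\ref{eq:excess}), case (c) occurs for at most $\alpha(\Sigma+1)$ indices. For case (a), note that for some $k$ the convex sets $\{z\in\Zc_k:|\ip z{c_j}|<\eps\}$, $0\le j\le\Sigma$, have no common point. By Helly's theorem in $\mR^{2N}$, some $2N+1$ of them have no common point. Deleting any other recording leaves $\eps_*$ unchanged, so (a) occurs for at most $2N+1\le\alpha\Sigma$ indices. The definition treats all indices symmetrically. Hence $0$ is exceptional with probability at most $3\alpha$.

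Suppose that $0$ is not exceptional. Then $\hat\eps=\eps$. Since $\ell_0\le t\le1/3$, we also have
\begin{equation}\label{eq:leverage}
|\ip w{c_0}|^2\le2t\sum_{j=1}^\Sigma|\ip w{c_j}|^2\qquad\text{for all }w.
\end{equation}
The minimum in (\ref{eq:filter}) is at most $\Sigma\eps^2$. Taking $w=z_k$ gives $|\ip{z_k}e|^2\le2N\eps^2/\alpha$, which is one of the two bounds in (\ref{eq:filtered}).

For the other, put $\Delta_j=\ip{z_k-z_k^+}{c_j}$. We add the first order optimality conditions of $z_k$ and $z_k^+$, each tested against the other point. Since $\psi(u)-|u|^2$ is convex, the result is
\[
2\sum_{j=1}^\Sigma|\Delta_j|^2\le|\nabla\psi(u_{k0})|\,|\Delta_0| .
\]
With (\ref{eq:leverage}) this gives $|\Delta_0|\le t|\nabla\psi(u_{k0})|=2t|u_{k0}|+2x_{k0}$. Therefore
\[
|\ip{z_k}e|\le(1+2t)(\eps+x_{k0})+2x_{k0}
\le\big(1+2t+4\sqrt{Jt/\alpha}\big)\eps
\le\Big(1+\frac6\alpha\sqrt{\frac{NJ}\Sigma}\Big)\eps .
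\]
This proves (\ref{eq:filtered}). Finally, $\|Z^*\Ac h-\Phi^*h\|_\infty\le\theta\|h\|_1$ for all $h$, by the definition of $\Zc_k$. This gives the bound for $Z^*b$. In the pixel case it also gives the hypothesis of Lemma~\ref{lem:recovery} with $p=\infty$ and $\|e\|_\star=\|Z^*e\|_\infty$.
\end{proof}

The next result shows that the dependence on $\Sigma$ is not an artifact of our construction.

\begin{theorem}\label{th:lower}
Let $2\le N\le K$, $\mu\le1/(6M)$, $1\le M\le\sqrt N/(120\ln K)$ and $1\le\Sigma\le NK/100$. For every procedure there are a noise law with finite support $E$, and a fixed scene $\rho$ with at most one source, such that $\|\hat\rho-\rho\|_\infty\ge1/2$ with probability at least $0.03$, while in the pixel case
\begin{equation}\label{eq:lower}
\eps_*(E)\le C\Big(\mu+\frac{\ln K}{\sqrt N}+\sqrt{\frac{\Sigma\ln K}{NK}}\Big).
\end{equation}
Here $C$ is an absolute constant. If $K\le\Sigma\le NK^{1-\delta}$ for some $\delta>0$, the logarithm under the square root may be replaced by a constant that depends only on $\delta$.
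\end{theorem}

Theorem~\ref{th:lower} is proved in Appendix~\ref{app:lower}. If $\mu\to0$ and $\ln K=o(\sqrt N)$, it shows that a bounded loss requires $\Sigma\gtrsim NK/\ln K$. If $\mu=O(\ln K/\sqrt N)$, it matches (\ref{eq:law}) up to a factor $\ln K$. The match is then up to constants in the range $K^\delta\le NK/\Sigma\le N/\ln^2K$.

The difficult noise contains \emph{phantoms}, which look exactly like sources. Each phantom is accompanied by a \emph{tag}, a vector that looks like no source. A method that knows which tag announces which phantom can cancel the phantoms by a linear filter. Nearly $NK/\gamma^2$ such pairs can be accommodated with cross-talk $1/\gamma$, and they have to be learned one at a time.

We now turn to Euclidean estimates.

\begin{definition}\label{def:tolerable}
A set $E\subset\mC^N$ is \emph{$(s,\eps)$-tolerable} if
\begin{equation}\label{eq:tolerable}
\|h\|_2\le\eps+\frac{\|h\|_1}{3\sqrt s}\qquad\text{whenever }\Ac h\in\aco E .
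\end{equation}
A procedure has \emph{loss $(\gamma,B)$ at $(s,M)$} if the following holds for every $\eps>0$ and every noise law supported on an $(s,\eps)$-tolerable set. With probability greater than $3/4$ over the library and $e$,
\begin{equation}\label{eq:loss}
\|\hat\rho-\rho\|_2\le\gamma\eps+B\,\frac{\sigma_M(\rho)}{\sqrt M}\qquad\text{for all }\rho\in\mC^K .
\end{equation}
\end{definition}

When $E$ is a Euclidean ball, (\ref{eq:tolerable}) is the usual consequence of a restricted isometry property of order proportional to $s$ \cite{FR}. When $E$ is finite and $s$ is an integer, let $\Cc$ have all the elements of $E$ as columns, and minimize $\|\rho'\|_1+3\sqrt s\,\eps\|\eta\|_1$ subject to $\Ac\rho'+\Cc\eta=b$. Lemma~\ref{lem:recovery} applies with $\|e\|_\star=\eps\min\{\|\eta\|_1:\Cc\eta=e\}$. It shows that this ideal collector has Euclidean error at most $6\eps+2\sigma_s(\rho)/\sqrt s$ for all $e\in\aco E$.

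\begin{theorem}\label{th:euclid}
There is an absolute constant $C$ such that the following hold for every $\Ac$.
\begin{enumerate}
\item[(i)] If $s\ge M^2$ and $\Sigma\ge39NK$, then (\ref{eq:image}), with $\alpha=1/13$, has loss $(C\sqrt M,4)$ at $(s,M)$.
\item[(ii)] If $s\ge16M$ and $\Sigma\ge39N(25K)^{9M}$, then some procedure has loss $(C,2)$ at $(s,M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition (\ref{eq:tolerable}) implies Lemma~\ref{lem:dual}(ii) for the library, in the pixel case. Hence the filters exist and $\hat\eps\le\eps$. We conclude by (\ref{eq:imagebound}) and $\|h\|_2^2\le\|h\|_1\|h\|_\infty$.

(ii) For every set of $\min\{9M,K\}$ pixels, take a $1/2$-net of the unit vectors supported there. Use all these vectors as targets, so that $J\le(25K)^{9M}$, and let $\theta=1/(12\sqrt M)$. Again $\hat\eps\le\eps$. The entries of $h$ outside its $9M$ largest have Euclidean norm at most $\|h\|_1/(6\sqrt M)$. Thus
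\[
\|h\|_2\le2\|\Phi^*h\|_\infty+\frac{\|h\|_1}{6\sqrt M}\le2\|Z^*\Ac h\|_\infty+\frac{\|h\|_1}{3\sqrt M}.
\]
We conclude by (\ref{eq:filtered}) with $\alpha=1/13$ and Lemma~\ref{lem:recovery} with $p=2$.
\end{proof}

Part (i) gives up a square root in the sparsity, and part (ii) uses an exponential library. Our last theorem shows that neither feature can be removed.

\begin{theorem}\label{th:barrier}
Fix $B,R\ge1$ and $0<\delta<1$. There is $C=C(B,R,\delta)$ with the following property. Let $\Ac$ be any matrix with $\mu\le N^{-1/4}$ and $N\le K\le\exp(N^{1/4})$, and let $C\le M\le N^{1/C}$. Suppose that a procedure using $\Sigma$ recordings has loss $(\gamma,B)$ at $(s,M)$.
\begin{enumerate}
\item[(i)] If $s\le M^{2-\delta}$ and $\Sigma\le M^{\ln M}$, then $\gamma\ge M^R$.
\item[(ii)] If $s\le RM$ and $\Sigma\le e^{M/C}$, then $\gamma\ge N^{1/C}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:barrier} is proved in Appendix~\ref{app:barrier}. In part (i) we may take $N$ and $K$ to be fixed powers of $M$, and then $M^{\ln M}$ exceeds every polynomial in the dimensions. The phantoms now consist of up to $M$ strong sources together with weak grass that is spread over many pixels. The grass depends nonlinearly on the sources. It allows each ideal filter to cancel almost all the phantoms, and the few that remain are cancelled through their tags. Different filters need different tags, and a small library misses most of them.

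\section{Imaging examples in the framework of Theorem~\ref{th:upper}}\label{sec:examples}

\subsection*{Gaussian clutter and fine grids}

Let $e$ be circular Gaussian with an unknown covariance $Q$. A union bound shows that, with probability at least $1-\alpha$,
\[
\hat\eps^{\,2}\le\ln(J\Sigma/\alpha)\ \max_k\min_{z\in\Zc_k}z^*Qz .
\]
The last factor is the output power of the best beamformers that have the prescribed sidelobes and know $Q$. Consider the pixel case with $\mu\le1/(3M)$, $\Sigma\ge3NK/\alpha$ and white noise of mean energy $\delta^2$. For fixed $\alpha$, the $\ell_1$ error of an $M$-sparse image is then $O(M\delta\sqrt{\ln(K\Sigma)/N})$.

On a fine grid the columns of $\Ac$ are nearly parallel. We may then take the targets to be $J$ local averages at the desired resolution, provided the sets $\Zc_k$ are nonempty. The factor $\gamma$ depends on $J$ and not on $K$, and it tends to one as $\Sigma/(NJ)\to\infty$.

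\subsection*{Heavy tails and unlabeled data}

The level $\hat\eps$ is sensitive to a single very large recording. This can be avoided, at the price of exponential computing time, by the reduction of \cite{HKLM}.

\begin{proposition}\label{prop:outliers}
Let $0<\alpha\le1/16$, and suppose that the sets $\Zc_k$ are nonempty. There are a constant $C_\alpha$ and a rule that selects $z_k\in\Zc_k$ from $\Sigma\ge C_\alpha N$ recordings, with the following property. For every law $P$ and every Borel set $E$ with $P(E)\ge1-\alpha$, with probability at least $1-15\alpha$,
\begin{equation}\label{eq:outliers}
\|Z^*e\|_\infty\le\min\big\{1+C_\alpha\sqrt{NJ/\Sigma},\ C_\alpha\sqrt N\big\}\,\eps_*(E).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:lemmas}. The bounds on the image follow as in Theorem~\ref{th:upper}. In particular, the library may be drawn from a stream of data in which sources are rare. Suppose that each snapshot, independently of its noise, contains sources with probability at most $\alpha/2$. We apply the proposition to the law of a snapshot. Then (\ref{eq:outliers}) holds for pure noise with probability at least $1-16\alpha$, for any given $E$ with $P(E)\ge1-\alpha/2$.

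\subsection*{Random media}

In a random medium the data are $\Ac_\omega\rho+n$, where $\Ac_\omega$ is unknown and $n$ is the sensor noise. This is (\ref{eq:model}) with $e=(\Ac_\omega-\Ac)\rho+n$. The noise now depends on the scene, which is allowed because the event (\ref{eq:filtered}) serves all scenes at once. A library is obtained from calibration experiments with known scenes. Theorem~\ref{th:upper} applies if the triples $(\omega,\rho,n)$ in these experiments and in the actual one are independent and identically distributed.

\section{Discussion}\label{sec:discussion}

We have measured knowledge of the noise by the number of recordings, and compared a learned collector with the best method for a known convex noise set. For pixelwise accuracy with nearly optimally incoherent matrices, about $NK$ recordings are sufficient for a bounded loss and, up to a logarithm, necessary. For Euclidean estimates, a polynomial library preserves the square root of the ideal sparsity with a loss $O(\sqrt M)$. In the setting of Theorem~\ref{th:barrier} it preserves no larger power of the ideal sparsity, even if any polynomial loss in $M$ is allowed.

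The ideal method is judged by its worst case on a convex set. A method that exploits nonconvex structure in a known noise law can be more accurate, and we do not compete with it. Our lower bounds concern the worst noise laws, and particular laws can be learned much faster. We have not analyzed the collector whose columns are simply the recordings, except that the lower bounds apply to it.

Two questions remain. For $M\ll s\ll M^2$ we have shown that the library must be superpolynomial, but we have not found its exact size. Also, Theorem~\ref{th:barrier} uses approximately sparse scenes, and we do not know whether it holds when (\ref{eq:loss}) is required only for exactly sparse ones.

\appendix

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:recovery} and of Proposition~\ref{prop:outliers}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
If $\Ac h\in\aco E$, then both $h$ and $-h$ can produce the data $b=0$. Hence (i) implies (ii), by the triangle inequality.

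Assume (ii), and let $\Cc$ have the elements of $E$ as columns. By homogeneity, $|\ip{\phi_k}h|\le\theta\|h\|_1+\eps\|\eta\|_1$ on the subspace $\{(h,\eta):\Ac h=\Cc\eta\}$. By the Hahn--Banach theorem there are $v,w$ with $\|v\|_\infty\le\theta$ and $\|w\|_\infty\le\eps$ such that $\ip{\phi_k}h=\ip vh+\ip w\eta$ on this subspace. Thus $(\phi_k-v,-w)$ is orthogonal to the kernel of $[\Ac\,|\,{-\Cc}]$, so it equals $(\Ac^*z,-\Cc^*z)$ for some $z$. This is (iii).

Finally, (iii) implies (i), with $D(b)$ the vector of filter outputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
We may assume that $\|e\|_\star<\infty$. Put $h=\hat\rho-\rho$ and $r=b-\Ac\hat\rho$, so that $\Ac h=e-r$. Let $T$ index the $M$ largest entries of $\rho$. Then
\begin{equation}\label{eq:hT}
\|h_T\|_1\le m\|h\|_p\le m\|e\|_\star+m\|r\|_\star+\|h\|_1/3 .
\end{equation}
By optimality,
\[
3m\big(\|e\|_\star-\|r\|_\star\big)\ge\|\hat\rho\|_1-\|\rho\|_1\ge\|h\|_1-2\|h_T\|_1-2\sigma_M(\rho).
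\]
Together these give $\|h\|_1/3+m\|r\|_\star\le5m\|e\|_\star+2\sigma_M(\rho)$. This proves the $\ell_1$ bound. Substitution in (\ref{eq:hT}) proves the $\ell_p$ bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outliers}]
Split the library into two parts, of sizes $\Sigma_1=\lfloor\alpha\Sigma/2\rfloor$ and $\Sigma_2\ge\Sigma_1/\alpha$. For every subset $I$ of the first part with $|I|\ge\Sigma_1/2$, compute filters $Z_I$ by (\ref{eq:level}) and (\ref{eq:filter}), with $\alpha^2$ in place of $\alpha$. Let $q_I$ be the smallest level that $\|Z_I^*c\|_\infty$ exceeds for at most $4\alpha\Sigma_2$ recordings $c$ of the second part. Select the subset with the smallest $q_I$.

Let $u$ be the right side of (\ref{eq:outliers}), and let $p_I=P\{e:\|Z_I^*e\|_\infty>u\}$. Let $I_0$ consist of the recordings of the first part that lie in $E$. By Markov's inequality, $|I_0|\ge\Sigma_1/2$ except with probability $2\alpha$. Given the indices in $I_0$, these recordings are independent with law $P(\cdot\,|\,E)$. If $C_\alpha$ is large, Theorem~\ref{th:upper} and Markov's inequality then give $p_{I_0}\le2\alpha$, except with probability $3\alpha$.

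Now condition on the first part. By Chernoff's bounds, if $p_{I_0}\le2\alpha$, then $q_{I_0}\le u$ except with probability $e^{-2\alpha\Sigma_2/3}$. Likewise, every $I$ with $p_I>8\alpha$ has $q_I>u$, except with total probability $2^{\Sigma_1}e^{-\alpha\Sigma_2}$. Both probabilities are at most $\alpha$ when $C_\alpha$ is large. So the selected subset has $p_I\le8\alpha$, except with probability $7\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\emph{The noise.} Let $m=\lceil8\Sigma/K\rceil$ and $d=\lfloor N/m\rfloor$. The hypotheses give $d\ge4$ and $1/d\le16\Sigma/(NK)+2/N$. Choose unit vectors $v_1,\dots,v_{2K}\in\mR^d$ whose pairwise inner products are at most $\nu$ in modulus. Random signs give $\nu\le C\sqrt{\ln K/d}$.

If $K\le\Sigma\le NK^{1-\delta}$, we use instead the construction of \cite{DeVore}. Take a prime $p\in[\sqrt d/2,\sqrt d]$ and the least $r$ with $p^{r+1}\ge2K$. Since $d\gtrsim K^\delta$, the number $r$ is bounded in terms of $\delta$. The normalized indicators of the graphs in $\mF_p^2$ of polynomials of degree at most $r$ give $\nu\le r/p\le2r/\sqrt d$.

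Let $U$ be a uniformly random unitary matrix, and let $\pi_1,\dots,\pi_m$ be uniformly random permutations of $\{1,\dots,2K\}$, all independent. Regard $\mC^m\otimes\mC^d$ as a subspace of $\mC^N$. Put $a_k=0$ for $k>K$, and let $\ell=20\ln K$ and $\lambda=\sqrt{m/\ell}$. The noise law is uniform on the vectors
\[
e_{ij}=\lambda g_{ij}+a_{\pi_i(j)},\qquad g_{ij}=U(\one_i\otimes v_j),\qquad i\le m,\ j\le2K.
\]

\emph{The ideal filters.} For $k\le K$, let $w_k=\sum_ig_{i,\pi_i^{-1}(k)}$, which has norm $\sqrt m$. For fixed unit vectors $a$ and $v$, the probability that $|\ip a{Uv}|^2>\ell/N$ is at most $e^{-\ell/2}$. Hence, with probability at least $0.99$,
\begin{equation}\label{eq:goodU}
|\ip{a_k}{g_{ij}}|\le\sqrt{\ell/N},\qquad|\ip{a_l}{w_k}|\le\sqrt{m\ell/N}\qquad\text{for all }i,j,k,l.
\end{equation}
Assume (\ref{eq:goodU}) and set $z_k=a_k-w_k/\lambda$. Then $\|\Ac^*z_k-\one_k\|_\infty\le\mu+\ell/\sqrt N\le1/(3M)$, so $z_k\in\Zc_k$. Moreover,
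\[
\ip{z_k}{e_{ij}}=\lambda\ip{a_k}{g_{ij}}-\frac{\ip{w_k}{a_{\pi_i(j)}}}\lambda
+\Big[\ip{a_k}{a_{\pi_i(j)}}-\ip{v_{\pi_i^{-1}(k)}}{v_j}\Big].
\]
The bracket vanishes if $\pi_i(j)=k$, and otherwise it is at most $\mu+\nu$ in modulus. By Lemma~\ref{lem:dual},
\[
\eps_*(E)\le d^{-1/2}+\ell/\sqrt N+\mu+\nu .
\]
This gives (\ref{eq:lower}) and its refinement.

\emph{No procedure succeeds.} We compare two experiments. In the first, $\rho=0$. In the second, $\rho=\one_k$, with $k$ uniform in $\{1,\dots,K\}$ and independent of everything else. Reveal to the procedure the matrix $U$, the indices of the recordings, the values of the permutations at these indices, and the index $(i,j)$ of the new noise.

The pair $(i,j)$ has been recorded with probability at most $\Sigma/(2Km)\le1/16$. More than $K/2$ recordings have first index $i$ with probability at most $1/4$. Suppose that neither happens, and condition on what was revealed. Then $\pi_i(j)$ is uniform on the values of $\pi_i$ that were not revealed. At least $K/2$ of these are at most $K$, and at least $K/2$ exceed $K$.

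Fix an unrevealed value $k\le K$. In the first experiment, the data $\lambda g_{ij}+a_k$ arise through $\pi_i(j)=k$, which has probability at least $1/(2K)$. In the second they arise through $\rho=\one_k$ and $\pi_i(j)>K$, which has probability at least $1/(4K)$. No image is at $\ell_\infty$ distance less than $1/2$ from both $0$ and $\one_k$. Summing over $k$, the two probabilities of failure add up to at least
\[
\frac{11}{16}\cdot\frac K2\cdot\frac1{4K}>0.08 .
\]
So in one of the experiments the probability that the procedure fails and (\ref{eq:goodU}) holds exceeds $0.03$. By averaging, we can fix $U$, the permutations and the scene as required. \qed

\section{Proof of Theorem~\ref{th:barrier}}\label{app:barrier}

A set that is tolerable for some $s$ is tolerable for all smaller $s$. We may therefore take $s=M^{2-\delta}$ in part (i) and $s=RM$ in part (ii). Throughout, $C$ is large in terms of $B$, $R$ and $\delta$, and
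\[
d=\lfloor N^{1/16}\rfloor,\qquad\kappa=\frac1{4B},\qquad\theta=\frac1{9\sqrt s}\ge\frac1d .
\]
We identify $\mR^d$ with the real scenes supported on the first $d$ pixels. We first reduce the theorem to the construction of suitable phantoms, and then give one construction for each part.

\begin{definition}
Vectors $h_i=x_i+y_i\in\mR^d$, $i=1,\dots,n$, form a \emph{phantom family with cross-talk $\eta$} if the following hold.
\begin{enumerate}
\item[(P1)] Each $x_i$ is $M$-sparse, $\|y_i\|_1\le\kappa\sqrt M$, and $1/2\le\|h_i\|_2\le2$.
\item[(P2)] For every $v\in\mR^d$ with $\|v\|_2\le1$ there is $w\in\mR^d$ such that $\|w-v\|_\infty\le\theta$, and $|\ip w{h_i}|\le\eta$ for all but at most $d$ indices $i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tags}
If there is a phantom family with cross-talk $\eta\ge1/d$ and $2\Sigma\le n\le e^d$, then $\gamma\ge1/(24\eta)$.
\end{lemma}

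\begin{proof}
Let $\mu_0=N^{-1/4}\le d^{-4}$. Draw tags $g_1,\dots,g_n$ with independent entries $\pm N^{-1/2}$. For a unit vector $a$, Hoeffding's inequality shows that $|\ip a{g_i}|>\mu_0$ has probability at most $4e^{-\sqrt N/4}$. Since $n,K\le\exp(N^{1/4})$, we can fix the tags so that $[\Ac\,|\,g_1\cdots g_n]$ has coherence at most $\mu_0$. Every vector $q$ in the kernel of this matrix satisfies $\|q\|_\infty\le\mu_0\|q\|_1$, and hence $\|q\|_2\le\sqrt{\mu_0}\|q\|_1$.

For $\omega\in\{0,1\}^n$, let $E_\omega$ consist of the vectors $e_i=g_i+\omega_i\Ac h_i$. We claim that $E_\omega$ is $(s,3\eta)$-tolerable. Suppose that $\Ac h=\sum\lambda_ie_i$ with $\|\lambda\|_1\le1$, and put $f=\sum\lambda_i\omega_ih_i$. The vector $(h-f,-\lambda)$ lies in the kernel. Since $\|h_i\|_1\le2\sqrt d$, its $\ell_1$ norm is at most $Q=\|h\|_1+3\sqrt d$. As $f$ is supported on $d$ pixels, we obtain
\[
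\|\lambda\|_\infty\le\mu_0Q,\qquad\|h-f\|_2\le\sqrt{\mu_0}\,Q,\qquad\|f\|_1\le\|h\|_1+d\mu_0Q.
\]
Apply (P2) to the direction $v$ of $\mathrm{Re}\,f$. For the exceptional indices we use $|\ip w{h_i}|\le\|w\|_\infty\|h_i\|_1\le4\sqrt d$. This gives
\[
\|\mathrm{Re}\,f\|_2=\ip{v-w}{\mathrm{Re}\,f}+\ip w{\mathrm{Re}\,f}\le\theta\|f\|_1+\eta+4d^{3/2}\|\lambda\|_\infty .
\]
The same bound holds for $\mathrm{Im}\,f$. Since $d$ is large and $\theta,\eta\ge1/d$,
\[
\|h\|_2\le2\theta\|h\|_1+2\eta+11d^{-2}Q\le3\theta\|h\|_1+3\eta .
\]
This proves the claim.

Now let $\omega$ be uniformly random, and let the noise be $e_i$ with $i$ uniform. With probability at least $1/2$, the index $i$ of the new noise does not occur in the library. In that case, given $i$ and the library, the image $\hat\rho$ formed from the data $\Ac x_i+g_i$ is independent of $\omega_i$. These data come from the scene $x_i$ if $\omega_i=0$, and from the scene $-y_i$ if $\omega_i=1$. In the two cases, (\ref{eq:loss}) requires respectively
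\[
\|\hat\rho-x_i\|_2\le3\gamma\eta,\qquad\|\hat\rho+y_i\|_2\le3\gamma\eta+1/4 .
\]
If $\gamma<1/(24\eta)$, these cannot both hold, because $\|x_i+y_i\|_2\ge1/2$. The procedure then fails with probability at least $1/4$ on average over $\omega$, and hence for some fixed $\omega$. This contradicts Definition~\ref{def:tolerable}.
\end{proof}

In both constructions the pixels are divided into two groups, one for the sources $x_i$ and one for the grass $y_i$. We write $v=(v',v'')$ accordingly. We denote by $\chi_u$ the projection of $\mR$ onto $[-u,u]$. The first construction is a variant of the Dirac comb \cite{DS}, in which a sparse vector is an average of characters.

\begin{lemma}\label{lem:combs}
If $s=M^{2-\delta}$, there is a phantom family with cross-talk $\eta=2M^{-R-1}$ and $2M^{\ln M}\le n\le e^d$.
\end{lemma}

\begin{proof}
Choose $q=2^{4j}$ with $M^{4(R+2)}\le q\le16M^{4(R+2)}$, and fix an even integer $\ell>16(R+2)/\delta$. Let $\mathcal H$ be the set of polynomials over $\mF_q$ of degree less than $\ell$. For $f\in\mathcal H$ define $\xi_f\in\{\pm1\}^q$ by $\xi_f(k)=(-1)^{\mathrm{Tr}f(k)}$, $k\in\mF_q$, where $\mathrm{Tr}$ is the trace to $\mF_2$. If $f$ is uniform, any $\ell$ of these signs are independent and uniform. We index the source pixels by $\mF_q$ and the grass pixels by $\mathcal H$. This is possible because $q+q^\ell\le d$ for large $C$. On unused pixels we take $h_i=0$ and $w=v$.

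\emph{A random phantom.} Choose $r$ with $M/3\le q2^{-r}\le2M/3$. Let $f_0,\dots,f_r$ be independent and uniform in $\mathcal H$, and let $F_\lambda=f_0+\sum_{i=1}^r\lambda_if_i$ for $\lambda\in\mF_2^r$. Define
\[
x=\frac1{\sqrt M\,2^r}\sum_\lambda\xi_{F_\lambda},\qquad
y=\frac{\kappa\sqrt M}{2^r}\sum_\lambda\one_{F_\lambda}.
\]
Then $\|y\|_1=\kappa\sqrt M$ and, with entrywise products,
\[
x=\frac{\xi_{f_0}}{\sqrt M}\prod_{i=1}^r\frac{1+\xi_{f_i}}2 .
\]
The nonzero entries of $x$ are $\pm M^{-1/2}$. Their number has mean $q2^{-r}$ and variance at most $M$, so it lies in $[M/4,M]$ with probability $1-O(1/M)$. With probability at least $1-2^rq^{-\ell}$ the $F_\lambda$ are distinct, and then $\|y\|_2\le M/\sqrt q$. Call the phantom \emph{regular} if both events occur. A regular phantom satisfies (P1).

\emph{The filter.} Let $u=\kappa M\theta=\kappa M^{\delta/2}/9$. Given $v$, define $w'=v'$ and
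\[
w''_f=v''_f-\frac{\chi_u(\ip{v'}{\xi_f})}{\kappa M}.
\]
Then $\|w-v\|_\infty\le\theta$ and
\begin{equation}\label{eq:comb}
\ip w{x+y}=\ip{v''}y+\frac1{\sqrt M\,2^r}\sum_\lambda\Big(\ip{v'}{\xi_{F_\lambda}}-\chi_u(\ip{v'}{\xi_{F_\lambda}})\Big).
\end{equation}
Each term of the sum is at most $\sqrt q$ in modulus. It vanishes unless $F_\lambda$ belongs to
\[
S_v=\{f\in\mathcal H:\ |\ip{v'}{\xi_f}|>u\}.
\]
Say that $S_v$ \emph{catches} the phantom if $F_\lambda\in S_v$ for more than $2^j=q^{1/4}$ values of $\lambda$. For a regular phantom that is not caught, (\ref{eq:comb}) and $2^r\ge q/M$ give
\[
|\ip w{x+y}|\le Mq^{-1/2}+\sqrt M\,q^{-1/4}\le\eta .
\]

\emph{Few phantoms are caught.} By $\ell$-wise independence, $\mE\ip{v'}{\xi_f}^\ell\le\ell^{\ell/2}$. So $S_v$ has density at most $\ell^{\ell/2}u^{-\ell}\le q^{-2}$ in $\mathcal H$, by the choice of $\ell$. A subset of $\mF_2^r$ with more than $2^j$ elements contains $j$ affinely independent points, and the corresponding $F_\lambda$ are independent and uniform. Hence a given $S_v$ catches the phantom with probability at most $(2^rq^{-2})^j\le q^{-j}$.

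Draw $q^j$ independent phantoms. A given $S_v$ catches $q^2$ or more of them with probability at most $1/(q^2)!$. Half-spaces in $\mR^q$ have VC dimension $q+1$, so by Sauer's lemma there are at most $(q^\ell+1)^{2(q+1)}$ different sets $S_v$. This is $o((q^2)!)$. Thus, with probability tending to one as $M\to\infty$, every $S_v$ catches fewer than $q^2\le d$ phantoms, and at least half of the phantoms are regular. We keep the regular ones. Their number is between $q^j/2$ and $q^j$, where $j\ge3\log_2M$, so it lies in the stated range.
\end{proof}

\begin{lemma}\label{lem:tilts}
If $s=RM$, there are $c=c(B,R)\in(0,1)$ and a phantom family with cross-talk $\eta=d^{-c}$ and $2e^{cM}\le n\le e^d$.
\end{lemma}

\begin{proof}
We may assume that $M\le\sqrt d$. We use $M$ source pixels and $L=d-M$ grass pixels. Put
\[
\Lambda=\frac{\kappa\sqrt M}4,\qquad\beta=\frac{\Lambda\theta}2=\frac\kappa{72\sqrt R},\qquad\tau^2=\frac{\ln d}4\ge1 .
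\]
Random signs provide $\lfloor e^{\beta^4M/16}\rfloor$ unit vectors $x_i\in\mR^M$ whose pairwise inner products are at most $\beta^2/2$ in modulus. If $\|v'\|_2\le1$ and $|\ip{v'}{x_i}|>\beta$ for $k$ indices, then adding these vectors with suitable signs gives $k^2\beta^2\le k+k^2\beta^2/2$. So $k\le2/\beta^2\le d$. These will be the exceptional indices in (P2).

Let $\xi_1,\dots,\xi_L$ be independent standard Gaussian vectors in $\mR^M$, and define
\[
W_{il}=\exp\big(\tau\ip{x_i}{\xi_l}-\tau^2/2\big),\qquad y_i=\frac\Lambda L\,(W_{il})_{l\le L}.
\]
Given $v$, define $w'=v'$ and $w''_l=v''_l-\chi_{2\beta\tau}(\ip{v'}{\xi_l})/(\Lambda\tau)$. Then $\|w-v\|_\infty\le\theta$ and
\begin{equation}\label{eq:tilt}
\ip w{h_i}=\ip{v'}{x_i}+\ip{v''}{y_i}-G_i(v'),\qquad
G_i(v')=\frac1{\tau L}\sum_lW_{il}\,\chi_{2\beta\tau}(\ip{v'}{\xi_l}).
\end{equation}
The weight $W_{il}$ shifts the mean of $\xi_l$ to $\tau x_i$. Hence $\mE G_i(v')=\tau^{-1}\mE\chi_{2\beta\tau}(\tau\ip{v'}{x_i}+\zeta)$, where $\zeta$ is a centered Gaussian variable of variance at most one. If $|\ip{v'}{x_i}|\le\beta$, it follows that
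\begin{equation}\label{eq:bias}
|\mE G_i(v')-\ip{v'}{x_i}|\le\mE(|\zeta|-\beta\tau)_+\le e^{-\beta^2\tau^2/2}=d^{-\beta^2/8}.
\end{equation}

To bound the fluctuations we use symmetrization and the contraction principle \cite[Theorem 4.12]{LT}. The latter says that applying $1$-Lipschitz functions that vanish at zero to the coordinates of a Rademacher process at most doubles the expected supremum of its modulus. We obtain
\[
\mE\sup_{\|v'\|_2\le1}|G_i(v')-\mE G_i(v')|
\le4\Big(\frac{\mE\,W_{i1}^2\|\xi_1\|_2^2}L\Big)^{1/2}
=4\Big(\frac{e^{\tau^2}(M+4\tau^2)}L\Big)^{1/2}=O(d^{-1/8}).
\]
Also $\mE\|y_i\|_2^2=\Lambda^2e^{\tau^2}/L=O(d^{-1/4})$ and $\mE\|y_i\|_1=\Lambda$. By Markov's inequality, each index $i$ satisfies
\[
\|y_i\|_1\le4\Lambda,\qquad\|y_i\|_2\le d^{-1/9},\qquad\sup_{\|v'\|_2\le1}|G_i(v')-\mE G_i(v')|\le d^{-1/9}
\]
with probability at least $1/2$. Fix the $\xi_l$ so that at least half of the indices do, and keep only those. They satisfy (P1). By (\ref{eq:tilt}) and (\ref{eq:bias}), they satisfy (P2) with cross-talk $2d^{-1/9}+d^{-\beta^2/8}$. For small $c$ this is at most $d^{-c}$, and the number of indices kept is at least $2e^{cM}$.
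\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
In part (i), Lemmas~\ref{lem:tags} and~\ref{lem:combs} give $\gamma\ge M^{R+1}/48\ge M^R$. In part (ii), Lemmas~\ref{lem:tags} and~\ref{lem:tilts} give $\gamma\ge d^{c}/24\ge N^{1/C}$.
\end{proof}

\end{document}
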